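# Asynchrony Gives a Linear Speedup in Adversarial Decentralized Online Learning

Claude

*Autonomous unpublished manuscript*

When $m$ synchronous learners share $T$ adversarial losses equally, their minimax regret has order $\sqrt{mT}$, the same as without any communication. Asynchrony is usually regarded as a way to save waiting time, at some further cost in regret. We show that it can instead divide the regret by $\sqrt m$. Suppose that each learner works through its own arbitrary stream, fixed in advance, and that the processing times contain any positive amount of independent jitter. Then the network attains the minimax regret of *a single sequential learner with no delay*, including the leading constant. The number of learners, the topology and the delays affect only lower-order terms.

Section A reviews earlier work. Section B gives the framework and three theorems. Section C proves a lemma about jitter. Sections D, E and F prove Theorems 1, 2 and 3.

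## A Related Work

Two lines of research are relevant: regret bounds for networks of learners, and the benefits of randomness and asynchrony.

### A.1 Decentralized Online Learning

Langford et al. [15] observed that an adversary defeats parallelism by repeating a loss before its feedback returns. Patel et al. [17] showed that, with gradient feedback, synchronous learners gain nothing from collaboration in the worst case. When each learner's model is evaluated on all the losses, Wan et al. [22] obtained regret $\tilde O(\gamma^{-1/4}\sqrt{mT})$ for spectral gap $\gamma$, with a nearly matching lower bound.

Our starting point is the asynchronous framework of Jiang et al. [13]. Their experiments show that asynchronous gradient-push is faster than its synchronous counterpart and has about the same loss. Their analysis, like those of [10, 12], bounds the regret for each fixed schedule. Section B.3 explains why a worst-case bound of that kind cannot show a linear speedup.

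### A.2 Gains from Randomness and Asynchrony

Speedups are known for smooth losses when the data are i.i.d. [7] or come from slowly changing distributions [20]. In optimization, asynchrony helps by completing more updates per unit time [11, 16]. Random activation of the learners is studied in [5]. Aspnes [3] used timing noise to circumvent an impossibility result for consensus.

The closest work is by Shamir and Szlak [21]. They allow a learner with delayed feedback to shuffle long windows of its loss sequence, and they recover regret $O(\sqrt T)$. Our results differ in three ways. *First*, no loss is reordered within its stream or moved to another learner, and consecutive losses are not exchangeable. *Second*, for smooth losses we need only the gradient at the prediction that was made. *Third*, we obtain the exact leading term for gradients bounded in any norm.

Several tools are borrowed. Predicting missing gradients from earlier ones is optimism [6], which was applied to delays in [9, 12] and to partly stochastic data in [19]. Batches of fixed duration appear in [8]. Mollifying a value function is a technique of Krylov [14]. The new point is that jitter makes optimism effective on arbitrary streams.

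## B The Framework and Main Results

### B.1 Learners with Random Processing Times

The $m$ learners are the nodes of a connected undirected graph. A message sent at time $s$ along an edge $e$ arrives in $[s,s+d_e]$. In each direction, the arrival time is a nondecreasing function of $s$, fixed in advance and possibly unknown. Learners relay messages while they compute. Let $D$ be the diameter of the graph under the edge lengths $d_e$.

Before the run, an adversary fixes a stream $f_{i,1},\dots,f_{i,N_i}$ for each learner $i$. The streams may be related in any way, and may be identical. Put $T=\sum_iN_i$. We call $p=(i,k)$ an *item* and write $p+h=(i,k+h)$.

Learner $i$ predicts $w_p\in\mathcal K$ for item $p$ at time $t_p$, where $t_{i,1}=0$. At time $t_{p+1}=t_p+\xi_p$ it obtains the feedback and at once makes its next prediction. The feedback is $\nabla f_p(w_p)$ unless stated otherwise.

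**Assumption 1.** The set $\mathcal K\subset\mathbb R^n$ is compact and convex, contains $0$, and lies in the Euclidean ball of radius $R$ about $0$. The losses are convex and $G$-Lipschitz.

**Assumption 2 (jitter).** The processing times $\xi_{i,k}$ are independent and lie in $[1,\tau]$. Their law depends only on $i$. It is a mixture that gives weight $\omega_i$ to a uniform law on an interval of length $s_i$, where $\omega_is_i^2\ge\sigma^2$ and $0<\sigma\le1$.

The uniform law on $[1,1+\sigma]$ is an example. Different learners may have different speeds. Throughout, $L$ is a known integer with $L\ge\tau+2D$.

Let $w_j(t)$ be the model held by learner $j$ at time $t$. We consider

$$
\mathrm{Regret}=\sum_pf_p(w_p)-\min_{u\in\mathcal K}\sum_pf_p(u),\qquad
\mathrm{Regret}_j=\sum_pf_p(w_j(t_p))-\min_{u\in\mathcal K}\sum_pf_p(u).
$$

The first measures the loss actually incurred. The second is the reference-learner regret of [13].

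### B.2 Regret Bounds

Let $\mathcal G$ be a compact set of vectors of norm at most $G$. Define

$$
W_0(S)=\max_{u\in\mathcal K}\langle-S,u\rangle,\qquad
W_r(S)=\min_{w\in\mathcal K}\max_{g\in\mathcal G}\{\langle g,w\rangle+W_{r-1}(S+g)\}.\tag{1}
$$

Then $V(T)=W_T(0)$ is the minimax regret of one learner that faces $T$ linear losses from $\mathcal G$ and receives feedback immediately. For Euclidean balls of radii $R$ and $G$ in dimension $n\ge3$, it equals $GR\sqrt T$ [2].

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If the losses are $\beta$-smooth with gradients in $\mathcal G$, then Algorithm 1 achieves*
$$\mathbb E\,\mathrm{Regret}\le V(T)+O(T^{3/7}).$$

*(b) If the feedback is the loss function itself, and it may be forwarded, then without any smoothness Algorithm 1 achieves*
$$\mathbb E\,\mathrm{Regret}\le GR\sqrt T+O(T^{3/7}\log T).$$

*(c) If $\mathcal G$ is convex and $\mathcal G=-\mathcal G$, then every algorithm has $\mathbb E\,\mathrm{Regret}\ge V(T)-o(\sqrt T)$ on some streams of linear losses from $\mathcal G$.*

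*The asymptotics are for $T\to\infty$ with the other parameters fixed. The constants in (a) and (b) are polynomial in $m,L,1/\sigma,n,\beta,G,R$.*

In Algorithm 1, no learner waits, reads a clock or knows the laws of the processing times. One learner is designated to put the feedback in order.

The second theorem covers every reference learner and is explicit and dimension-free. Its algorithm also never waits, but it uses timers. It sends two vectors along each edge of a spanning tree every $L$ time units.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the losses be $\beta$-smooth with gradients of norm at most $G$. For a universal constant $C$ and every $j$, Algorithm 2 achieves*

$$
\mathbb E\,\mathrm{Regret}_j\le C\left(GR\sqrt{LT}+\frac{GR\,mL^{3/2}\sqrt{\tau\log(2m\tau)}}{\sigma}+\frac{\beta R^2m^2\tau^2L^2}{\sigma^2}\right).
$$

The first term is optimal on every graph. For linear losses we also determine, up to a logarithm, the whole transition from lockstep execution ($\sigma=0$) to linear speedup.

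**Theorem 3.** *Let $\mathcal K$ be the ball of radius $R$, and let the losses be linear and $G$-Lipschitz. Let every latency equal $d_e$, and let the processing times be independent and uniform on $[1,1+\sigma]$ with $0\le\sigma\le1$. Suppose $N_i=N\ge L=\lceil2+2D\rceil$ for all $i$. Put*

$$
\Phi(x)=GR\min\left\{\sqrt{mLT},\ \sqrt{LT}+x\,mL^{3/2}/\sigma\right\},
$$

*with $1/0=\infty$. Then the minimax value of $\max_j\mathbb E\,\mathrm{Regret}_j$ lies between $c\,\Phi\big(1/\sqrt{\log 6T}\big)$ and $C\,\Phi\big(\sqrt{\log4m}\big)$, for universal constants $c,C>0$.*

In the setting of Theorem 3, with $n\ge3$ and $T$ large, the minimax regrets are therefore as follows.

| | Lockstep ($\sigma=0$) | Any fixed jitter ($\sigma>0$) |
|---|---|---|
| Incurred regret | $\Theta(GR\sqrt{mT})$ | $(1+o(1))\,GR\sqrt T$ |
| Worst reference learner | $\Theta(GR\sqrt{mLT})$ | $\Theta(GR\sqrt{LT})$ |

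The two columns have the same network and the same class of streams. Their running times differ by a factor of at most $1+\sigma$. The upper-left entry is the known bound: isolated learners attain it, and the adversary forces it by giving the $k$-th losses of all learners one common random sign.

### B.3 The Role of the Assumptions

Take $N_i=N$, and let $\mathcal K$ be the ball of radius $R$.

The streams must not depend on the realized processing times. An adversary that knows the schedule can give one random sign to all predictions made in each unit time interval. None of these predictions sees that sign, and there are $O(\tau N)$ intervals. Khintchine's inequality then gives regret $\Omega(GR\sqrt{mT/\tau})$. So every individual schedule has hard streams. Theorem 1 says that no single choice of streams is hard on average over the schedules.

Smoothness cannot be dropped from a dimension-free bound with gradient feedback. A run has $O(\tau N)$ adaptive layers of gradient queries. In high dimension, nonsmooth convex optimization with that many layers has error $\Omega(GR/\sqrt{\tau N})$ [23]. Applying this to the average prediction again gives regret $\Omega(GR\sqrt{mT/\tau})$.

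## C The Effect of Jitter

For the analysis, we extend every stream by infinitely many *dummy* items. They have zero loss, zero feedback and the usual processing times.

For $s\ge0$, let $\mathcal F_s$ record the processing times $\xi_p$ of all items with $t_p\le s$. For a deterministic algorithm, $\mathcal F_s$ determines all models held up to time $s$ and the feedback for all predictions made up to time $s$. It also determines the index and time of each learner's first prediction after $s$, and that time is at most $s+\tau$. Given $\mathcal F_s$, the remaining processing times are independent and have their original laws.

Both upper bounds use the following standard type of estimate. Here $\mathrm{TV}$ is the total variation distance between laws.

**Lemma 1.** *Let $\Xi_r$ be the sum of $r\ge0$ independent processing times of one learner. For every $h\ge0$,*

$$
\mathrm{TV}(\Xi_r,\Xi_r+h)\le\frac{2\pi\max\{h,\tau\}}{\sigma\sqrt{r+1}}.
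$$

*Proof.* Write $\omega=\omega_i$ and $s=s_i$. The uniform density on $[0,s]$ is at least half of the density $\varphi(x)=(2/s)\sin^2(\pi x/s)$ on $[0,s]$. So each summand can be drawn from a translate of $\varphi$ with probability $\omega/2$. Condition on which summands are drawn in this way, say $\kappa$ of them, and on the values of the others.

The function $\sqrt\varphi$, extended by zero, is absolutely continuous, and its derivative has $L^2$ norm $\pi/s$. Hence

$$
\int\left(\sqrt{\varphi(x)}-\sqrt{\varphi(x-a)}\right)^2dx\le\frac{\pi^2a^2}{s^2}.
$$

This squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. If $\kappa\ge1$, shift each of the $\kappa$ summands by $h/\kappa$. This bounds the conditional $\mathrm{TV}^2$ by $\pi^2h^2/(s^2\kappa)$. Since $s\le\tau$, the bound $2\pi^2\max\{h,\tau\}^2/(s^2(\kappa+1))$ holds for all $\kappa\ge0$.

Finally, $\mathrm{TV}^2$ is jointly convex, and the binomial variable $\kappa$ satisfies $\mathbb E[1/(\kappa+1)]\le2/(\omega(r+1))$. □

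## D Proof of Theorem 1

The proof has four steps. We first define an algorithm in which each learner replays the feedback that it missed $L$ predictions earlier. We then show that this algorithm has almost the same expected loss as a sequential learner with a smooth strategy. The third step constructs optimal smooth strategies, and the fourth proves the lower bound. In this section, $O(\cdot)$ hides the parameters listed in Theorem 1.

### D.1 Replay the Missed Feedback

Feedback is represented by vectors $z_p$ in a normed space $E$. A strategy is a map $w:E\to\mathcal K$, which a sequential learner would apply to the sum of all past feedback.

Choose any learner as the root, and route messages along fixed shortest paths. The root orders the items by the arrival time of their feedback. It breaks ties by learner number, and then by position in the stream. Let $S_p$ be the sum of $z_q$ over the items $q$ that precede $p$ in this order.

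> **Algorithm 1 (Replay).**
>
> The root announces $(q,\ S_q+z_q)$ to all learners whenever a feedback vector $z_q$ arrives.
>
> For its item $p=(i,k)$, learner $i$ does the following.
>
> 1. At time $t_p$, it forms $B_p$: the latest announced sum that it has heard (initially zero), plus its own feedback not yet included in that sum.
> 2. It sets $\theta_p=B_p+e_{p-L}$, with $e_{p-L}=0$ for $k\le L$, and predicts $w_p=w(\theta_p)$.
> 3. It sends $z_p$ to the root at time $t_{p+1}$.
> 4. Whenever the announcement of $p$ returns, it records $e_p=S_p-B_p$.

The announcement of $p$ returns by time $t_p+\tau+2D\le t_{p+L}$. So step 2 never has to wait.

Every item counted in $B_p$ precedes $p$ in the root's order. Therefore

$$
e_p=\sum_{q\in M_p}z_q,\qquad\theta_p-S_p=e_{p-L}-e_p,\tag{2}
$$

where $M_p$ consists of the other learners' items that precede $p$ and whose announcements have not reached $i$ by time $t_p$. We use the same definition for dummy items, which change none of the sums. The sets $M_p$ have two properties.

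(i) If $q\in M_p$, then $|t_p-t_q|<L$. Indeed, $q$ is announced everywhere by time $t_q+L$, and $z_p$ reaches the root by time $t_p+L$. Thus $|M_p|\le2mL$, and a given $q$ belongs to $M_p$ for at most $2L$ items $p$ of each learner.

(ii) Whether $q=(j,l)$ belongs to $M_{(i,k)}$ is determined by $i$, $j$, $t_{q+1}$, $t_{i,k}$ and $t_{i,k+1}$. The rule does not otherwise depend on $k$.

### D.2 Cancel the Effect of the Delays

Let $X(\theta)\in E^*$ be the linear functional representing the prediction made from $\theta$. Let $\zeta_p(\theta)$ be the feedback that this prediction would produce on item $p$, so that $z_p=\zeta_p(\theta_p)$. The maps $\zeta_p$ are fixed by the streams and vanish for dummy items.

**Proposition 1.** *Let $\rho\ge1$. Suppose that $X$ is differentiable, $\|X'\|=O(1/\rho)$, and $X'$ is $O(1/\rho^2)$-Lipschitz. Suppose that every $\zeta_p$ is bounded by $O(1)$ and is $O(1/\rho)$-Lipschitz. Then*

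$$
\mathbb E\sum_p\langle z_p,\,X(\theta_p)-X(S_p)\rangle=O(1+T\rho^{-4/3}).
$$

*Proof.* By (2) and (i), $\|\theta_p-S_p\|=O(1)$. Expand $X$ around $S_p$, and group the first-order terms by the missed item $q$. The sum inside the expectation becomes $\sum_qC_q+O(T/\rho^2)$, where

$$
C_q=\sum_{p:\,q\in M_p}\Big(\langle z_{p+L},X'(S_{p+L})z_q\rangle-\langle z_p,X'(S_p)z_q\rangle\Big).
$$

Only the $T$ real items $q$ contribute, and $|C_q|=O(1/\rho)$.

Put $r=\lceil\rho^{2/3}\rceil$ and $H=(r+L+1)\tau+L$. At most $m(H+1)$ items have $t_q<H$. Together they contribute $O(H/\rho)=O(1)$.

Now fix $q=(j,l)$. Condition on all processing times of learner $j$, and suppose that $t_q\ge H$. Then $s=t_q-H$ is a constant, and we condition further on $\mathcal F_s$. This determines $S^\circ=\sum_{p:\,t_p\le s}z_p$.

*Freezing the state.* Every item $p'$ appearing in $C_q$ has $|t_{p'}-t_q|\le L+L\tau$. The sums $S_{p'}$ and $S^\circ$ differ only in items from a time window of length $O(r)$. So $S_{p'}$ and $\theta_{p'}$ are both within $O(r)$ of $S^\circ$. Replacing them by $S^\circ$ gives

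$$
C_q=\sum_{i\ne j}\sum_k\mathbf 1\{q\in M_{(i,k)}\}\,(a_{i,k+L}-a_{i,k})+O(r/\rho^2),\tag{3}
$$

where $a_{i,k}=\langle\zeta_{(i,k)}(S^\circ),X'(S^\circ)\zeta_q(S^\circ)\rangle$. Under the conditioning, these are constants of size $O(1/\rho)$.

*Shifting one stream.* Fix $i\ne j$. By (ii), the indicator in (3) equals $\chi(t_{i,k},t_{i,k+1})$ for a fixed function $\chi$. Let $k_0$ be the first index with $t_{i,k_0}>s$, and put $k_1=k_0+r+L$. Then $t_{i,k_1}\le t_q-L$, so by (i) only indices $k>k_1$ contribute.

For a sequence $\mathbf u=(u_0,u_1,\dots)$ of times with gaps in $[1,\tau]$, define

$$
\Gamma(\mathbf u)=\sum_{h\ge0}\chi(u_h,u_{h+1})\,a_{i,k_1+h}.
$$

At most $2L$ terms are nonzero, so $|\Gamma|=O(1/\rho)$. The inner sum in (3) is exactly

$$
\Gamma\big((t_{i,k_1-L+h})_{h\ge0}\big)-\Gamma\big((t_{i,k_1+h})_{h\ge0}\big).
$$

Each of these two sequences has i.i.d. gaps with learner $i$'s law, independent of its starting point. The starting points are distributed as $t_{i,k_0}+\Xi_r$ and $t_{i,k_0}+\Xi_{r+L}$. The second is the first plus an independent shift of at most $L\tau$. By Lemma 1, the laws of the two sequences are within $O(r^{-1/2})$ in total variation.

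The conditional expectation of $C_q$ is therefore

$$
O\left(\frac1{\rho\sqrt r}+\frac r{\rho^2}\right)=O(\rho^{-4/3}).
$$

Summing over the real items $q$ proves the proposition. □

### D.3 Smooth the Sequential Strategies

*Proof of (a).* By induction in (1), each $W_r$ is $R$-Lipschitz and $|W_r-W_{r-1}|\le2GR$. Let $w^*_r(S)$ be a Borel choice of minimizer in (1). Define

$$
Y(S,t)=w^*_{T-\lfloor t\rfloor}(S)\quad\text{for }0\le t<T,\qquad Y(S,t)=0\quad\text{otherwise}.
$$

Take $E=\mathbb R^{n+1}$. Let $Z\in E$ have independent coordinates with a fixed smooth density supported in $[-1,1]$. Set

$$
w(\theta)=\mathbb E\,Y(\theta+\rho Z),\qquad X(\theta)=(w(\theta),0),\qquad\zeta_p(\theta)=\big(\nabla f_p(w(\theta)),1\big).
$$

Convexity gives $w(\theta)\in\mathcal K$. Differentiating the density shows that the first and second derivatives of $w$ are $O(1/\rho)$ and $O(1/\rho^2)$. The losses are smooth, so Proposition 1 applies.

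List the observed gradients in the root's order as $g_0,\dots,g_{T-1}$, and put $A_t=\sum_{k<t}g_k$. The item in position $t$ has $S_p=(A_t,t)$.

Fix $Z=(z,z')$ and put $r(t)=T-t-\lfloor\rho z'\rfloor$. We may assume $T>\rho+1$. The positions with $1\le r(t)\le T$ form an interval $t_0\le t<t_1$, and the numbers $t_0$, $T-t_1$, $T-r(t_0)$ and $r(t_1)$ all lie in $[0,\rho+1]$. On this interval, (1) gives

$$
\langle g_t,Y((A_t,t)+\rho Z)\rangle\le W_{r(t)}(A_t+\rho z)-W_{r(t+1)}(A_{t+1}+\rho z).
$$

The right-hand sides telescope to $V(T)-W_0(A_T)+O(\rho)$, and the remaining positions contribute $O(\rho)$. Averaging over $Z$ shows that, for every gradient sequence,

$$
\sum_p\langle z_p,X(S_p)\rangle+W_0(A_T)\le V(T)+O(\rho).
$$

By convexity of the losses, $\mathrm{Regret}\le\sum_p\langle z_p,X(\theta_p)\rangle+W_0(A_T)$. Proposition 1 now gives

$$
\mathbb E\,\mathrm{Regret}\le V(T)+O(\rho+T\rho^{-4/3}).
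$$

Choose $\rho=T^{3/7}$. □

The minimax strategy may be expensive to compute, but any smooth strategy can take its place. For example, exponential weights over $n$ experts with losses in $[0,1]$ satisfies Proposition 1 with $\rho=\sqrt T$. It gives expected regret at most $\sqrt{(T\log n)/2}+O(T^{1/3})$.

*Proof of (b).* We use continuous exponential weights. Take $E=C(\mathcal K)$ with the supremum norm, and let $\zeta_p\equiv f_p-f_p(0)$. Let $\nu$ be the uniform probability measure on $\mathcal K$ within its affine hull, and put $\lambda=G\sqrt T/R$. Define

$$
\Psi(F)=-\rho\log\int\exp\left(-\frac{F(x)+\lambda\|x\|^2/2}{\rho}\right)d\nu(x).
$$

Let $X(F)=\Psi'(F)$, the probability measure whose density is proportional to this integrand. Let $w(F)$ be its mean.

The first derivative of $X$ is a covariance divided by $-\rho$. The second is a third central moment divided by $\rho^2$. So Proposition 1 applies. Jensen's inequality gives $z_p(w_p)\le\langle z_p,X(\theta_p)\rangle$.

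For convex $F$, the measure $X(F)$ is $(\lambda/\rho)$-strongly log-concave. By the Brascamp–Lieb inequality [4], every $G$-Lipschitz function has variance at most $\rho G^2/\lambda$ under this measure. Taylor's formula along the segment from $S_p$ to $S_p+z_p$ therefore gives

$$
\langle z_p,X(S_p)\rangle\le\Psi(S_p+z_p)-\Psi(S_p)+\frac{G^2}{2\lambda}.
$$

We have $\Psi(0)\ge0$. For $F=\sum_pz_p$ and $u\in\mathcal K$, restrict the integral to $(1-1/T)u+\mathcal K/T$, which has measure at least $T^{-n}$. This yields

$$
\Psi(F)\le F(u)+2GR+\frac{\lambda R^2}2+\rho n\log T.
$$

Summing over $p$ and using Proposition 1, we obtain $\mathbb E\,\mathrm{Regret}\le GR\sqrt T+O(\rho\log T+T\rho^{-4/3})$. Choose $\rho=T^{3/7}$. □

### D.4 Match the Sequential Lower Bound

*Proof of (c).* The adversary does not know the order in which its losses will be played, so it cannot simply follow the optimal sequential strategy. We show that a bounded number of adaptive choices is enough, and that the mean prediction times suffice to arrange them.

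For a family $\Theta$ of laws on $\mathbb R^n$, put

$$
\mathrm{val}_M(\Theta)=\sup\mathbb E\,W_0\big(M^{-1/2}(y_1+\dots+y_M)\big),
$$

where the law of each $y_k$ is chosen from $\Theta$ after $y_1,\dots,y_{k-1}$ are seen. This value is obtained by applying $\phi\mapsto\sup_{P\in\Theta}\mathbb E_P\,\phi(\cdot+y/\sqrt M)$ to $W_0$ a total of $M$ times and evaluating at $0$. The operation preserves convexity and the Lipschitz constant $R$.

We use Peng's central limit theorem [18] in the following form. If the laws in $\Theta$ are centered and have uniformly bounded third absolute moments, then $\mathrm{val}_M(\Theta)$ converges as $M\to\infty$. The limit depends on $\Theta$ only through its set of covariance matrices.

Let $\Theta_0$ consist of the laws of $g-\mathbb Eg$ for random $g\in\mathcal G$, and let $v$ be its limit. As in [1], the minimax theorem gives

$$
W_r(S)=\sup_P\{\mathbb E_PW_{r-1}(S+g)-W_0(\mathbb E_Pg)\},
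$$

where $P$ ranges over laws on $\mathcal G$. Subadditivity of $W_0$ and induction in (1) give $W_r(S+\mu)\le W_r(S)+W_0(\mu)$. Hence $W_r(S)\le\sup_P\mathbb E_PW_{r-1}(S+g-\mathbb E_Pg)$. Since $W_0$ is positively homogeneous,

$$
V(T)\le\sqrt T\,\mathrm{val}_T(\Theta_0)=(v+o(1))\sqrt T.\tag{4}
$$

Fix $\varepsilon>0$. By Peng's theorem, there is an $M$ for which the Gaussian laws $\mathcal N(0,\mathrm{Cov}_P(g))$ have value at least $v-\varepsilon$. By convexity, enlarging each covariance to $\mathbb E_P[gg^\top]$ does not decrease this value. That matrix is the covariance of the symmetrization of $P$, which is again a law on $\mathcal G$.

Now replace each Gaussian by $B^{-1/2}$ times a sum of $B$ independent draws from the corresponding symmetric law. As $B\to\infty$, this changes the expectation of an $R$-Lipschitz function by $o(1)$. The error is uniform in the function and in $P$, by Lindeberg's argument for bounded variables. So for large $B$ there is an adaptive choice of $M$ batches, each made of $B$ i.i.d. draws from a symmetric law on $\mathcal G$, whose total $A$ satisfies

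$$
\mathbb E\,W_0(A)\ge(v-2\varepsilon)\sqrt{MB}.
$$

Take $B=\lfloor T/M\rfloor-\lceil T^{2/3}\rceil$, and draw all the batches before the run. Sort the real items by $\mathbb Et_p$. Assign the batches to consecutive groups of $B$ items, separated by gaps of $\lceil T^{2/3}\rceil$ items. Give all other items zero loss.

Mean times in different batches differ by at least $T^{2/3}/m-1$. By Hoeffding's inequality, with probability $1-o(1/T)$ all predictions of each batch are made before any prediction of the next. This event depends only on the processing times, which are independent of the losses.

On this event, a prediction can depend only on earlier batches and on other draws from its own batch. Its expected loss is therefore zero. Consequently $\mathbb E\,\mathrm{Regret}\ge(v-2\varepsilon)\sqrt{MB}-o(1)$, and the same holds for some realization of the streams. Since $MB=T-o(T)$ and $\varepsilon$ is arbitrary, (4) proves (c). □

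## E Proof of Theorem 2

There are two steps. We bound the regret of an optimistic gradient method by the variation of its batch gradients. We then show that jitter makes this variation small.

### E.1 Reduce the Regret to the Gradient Variation

Divide time into blocks $I_b=[(b-1)L,bL)$ for $b\ge1$.

> **Algorithm 2 (Timed optimistic descent).** Set $x_0=0$, and set $v_b=0$ for $b\le0$.
>
> 1. At the start of $I_b$, every learner computes $x_b=\Pi_{\mathcal K}\big(x_{b-1}-\eta(3v_{b-2}-2v_{b-3})\big)$. It holds this model throughout $I_b$ and predicts at its own pace.
> 2. Starting at time $bL+\tau$, the learners compute $v_b=\sum_{p:\,t_p\in I_b}\nabla f_p(x_b)$ by summing up a shortest-path tree and sending the result back down.

Step 2 ends by time $bL+\tau+2D\le(b+1)L$. So $v_b$ is available when it is first needed. All learners hold the same model, so $\mathrm{Regret}_j=\mathrm{Regret}$ for every $j$.

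**Lemma 2.** *Let $P=\sum_b\|x_b-x_{b-1}\|^2$ and $Q=\sum_b\|v_b-v_{b-1}\|^2$. Then*

$$
\mathrm{Regret}_j\le\frac{R^2}{2\eta}+9\eta Q-\frac P{4\eta}.
$$

*Proof.* Put $\delta_b=(v_b-v_{b-1})+2(v_{b-1}-v_{b-2})$. Then

$$
v_b=(3v_{b-2}-2v_{b-3})+\delta_b-\delta_{b-1},\qquad\sum_b\|\delta_b\|^2\le9Q.
$$

For $u\in\mathcal K$, the projection inequality telescopes to

$$
\sum_b\langle3v_{b-2}-2v_{b-3},\,x_b-u\rangle\le\frac{R^2-P}{2\eta}.
$$

We have $\delta_0=0$, and $\delta_b=0$ for all large $b$. Summation by parts gives

$$
\sum_b\langle\delta_b-\delta_{b-1},x_b-u\rangle=\sum_b\langle\delta_b,x_b-x_{b+1}\rangle\le9\eta Q+\frac P{4\eta}.
$$

Add the last two bounds and use convexity of the losses. □

Each learner predicts at most $L$ times per block. So on every schedule,

$$
Q\le4G^2mLT.\tag{5}
$$

### E.2 Bound the Variation under Jitter

The next lemma removes the factor $m$ from the leading term in (5). Below, $C$ denotes universal constants. Put

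$$
J_0=\frac{\tau L}{\sigma^2},\qquad J=\lceil m\tau J_0\rceil,\qquad\Lambda=LT+m^2L^2J_0\log(2m\tau).
$$

**Lemma 3.** $\ \mathbb EQ\le CG^2\Lambda+8(\beta mLJ)^2\,\mathbb EP$.

*Proof.* For each $b\ge1$, put $a=\min\{b,J\}$, $s_b=(b-a)L$ and $y_b=x_{b-a+1}$. The point $y_b$ is determined by $\mathcal F_{s_b}$. With $I_0=\emptyset$, define

$$
U_{i,b}=\sum_{k:\,t_{i,k}\in I_b}\nabla f_{i,k}(y_b)-\sum_{k:\,t_{i,k}\in I_{b-1}}\nabla f_{i,k}(y_b),\qquad U_b=\sum_iU_{i,b}.
$$

The total loss of a block is $\beta mL$-smooth, so

$$
\|v_b-v_{b-1}\|\le\|U_b\|+2\beta mL\sum_{h=b-a+2}^b\|x_h-x_{h-1}\|.
$$

Squaring, applying Cauchy–Schwarz and summing over $b$ gives

$$
Q\le2\sum_b\|U_b\|^2+8(\beta mLJ)^2P.\tag{6}
$$

Given $\mathcal F_{s_b}$, the vectors $U_{i,b}$ of different learners are independent. Let $\mu_{i,b}$ be their conditional means. If learner $i$ has $n_{i,b}\le L$ real items in $I_b$, then

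$$
\sum_{i,b}\|U_{i,b}\|^2\le4G^2\sum_{i,b}n_{i,b}^2\le4G^2LT.
$$

Splitting $U_b$ into its conditional mean and its fluctuation, we get

$$
\sum_b\mathbb E\|U_b\|^2\le4G^2LT+m\sum_{i,b}\mathbb E\|\mu_{i,b}\|^2.\tag{7}
$$

It remains to bound the means. Suppose $a\ge3$. Let $k_0$ be the first index with $t_{i,k_0}>s_b$, and define $r\ge0$ by

$$
r+1=\lfloor(a-2)L/\tau\rfloor\ge aL/(6\tau).
$$

Then $t_{i,k_0+r}\le(b-2)L$. So both sums in $U_{i,b}$ involve only indices $k\ge k_0+r$.

The second sum is the value that the first would take if all the times $(t_{i,k})_{k\ge k_0+r}$ were increased by $L$. This sequence starts at a known time plus $\Xi_r$, and its gaps are independent of its start. Each sum has norm at most $GL$. Lemma 1 therefore gives

$$
\|\mu_{i,b}\|^2\le4G^2L^2\,\mathrm{TV}(\Xi_r,\Xi_r+L)^2\le CG^2L^2\min\{1,J_0/a\}.
$$

The final bound also holds for $a\le2$, because $J_0\ge1$.

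Moreover, $\mu_{i,b}=0$ once $s_b\ge\tau N_i$. So learner $i$ contributes in at most $\tau N_i/L$ blocks with $b>J$. The last term of (7) is thus at most

$$
CG^2L^2\left(m^2\sum_{b\le J}\min\{1,J_0/b\}+m\cdot\frac{J_0}J\cdot\frac{\tau T}L\right)\le CG^2\Lambda.
$$

Together with (6) and (7), this proves the lemma. □

Now choose

$$
\eta=\min\left\{\frac R{G\sqrt\Lambda},\ \frac1{17\beta mLJ}\right\}.
$$

Then $72\eta(\beta mLJ)^2\le1/(4\eta)$. When Lemmas 2 and 3 are combined, the coefficient of $\mathbb EP$ is therefore nonpositive. We obtain

$$
\mathbb E\,\mathrm{Regret}_j\le C\big(GR\sqrt\Lambda+\beta R^2mLJ\big).
$$

Substituting $\Lambda$ and $J$ proves Theorem 2. □

## F Proof of Theorem 3

Lemma 2 and (5), with $\eta=R/(G\sqrt{mLT})$, give the upper bound $CGR\sqrt{mLT}$. Theorem 2 with $\tau=2$ and $\beta=0$ gives the other upper bound.

For the lower bound, take two learners at distance $D$. Every learner is at distance at least $D/2$ from one of them. So for one of them, say $j$, the set $A$ of learners at distance at least $D/2$ from $j$ has size at least $m/2$.

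Put $B=1+\lfloor D/6\rfloor$, so that $L/15\le B\le N$. Let $N'\le N$ be a multiple of $B$. Cut the first $N'$ items of every stream in $A$ into segments of length $B$. On each segment use the loss $G\epsilon\langle e,w\rangle$, where $e$ is a fixed unit vector and $\epsilon$ is a uniform random sign. All other losses are zero.

An item $q$ of a learner in $A$ cannot influence $j$ before time $t_q+1+D/2$. Suppose that all items carrying a given sign are predicted within a time span shorter than $1+D/2$. Then $j$'s models at those times are independent of that sign, and their expected loss on these items is zero. We assign the signs in two ways, and use Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.

(i) *Independent streams.* Take $N'=B\lfloor N/B\rfloor\ge N/2$, and give all segments independent signs. A segment spans at most $2(B-1)\le D/3$ time units. Hence

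$$
\mathbb E\,\mathrm{Regret}_j\ge GRB\sqrt{\frac{|A|N'}{2B}}\ge GR\sqrt{BT/8}.
$$

(ii) *Identical streams.* Give all learners in $A$ the same sequence of independent signs. Put

$$
a=\frac{1+D}{10},\qquad N^*=\min\left\{N,\ \frac{a^2}{\sigma^2\log6T}\right\}.
$$

Let $N'$ be the largest multiple of $B$ not exceeding $\max\{B,N^*\}$. Then $N'\ge N^*/2$.

If $N'=B$, all items with nonzero loss are predicted by time $D/3$. Otherwise $N'\le N^*$. By Hoeffding's maximal inequality, all times $t_{i,k}$ with $k\le N'$ are then within $a$ of their means, except with probability at most

$$
2m\exp\left(-\frac{2a^2}{N'\sigma^2}\right)\le\frac1{18T}.
$$

For $\sigma=0$ this probability is zero. When all these times are within $a$ of their means, the items sharing a sign span at most $\frac32(B-1)+2a<1+D/2$ time units.

In every case, the expected total loss of $j$'s models is at least $-GR/18$. It follows that

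$$
\mathbb E\,\mathrm{Regret}_j\ge GR|A|\sqrt{BN'/2}-\frac{GR}{18}
\ge c\,GR\min\left\{\sqrt{mLT},\ \frac{mL^{3/2}}{\sigma\sqrt{\log6T}}\right\}.
$$

The larger of the bounds in (i) and (ii) is at least a universal constant times $\Phi(1/\sqrt{\log6T})$. For every algorithm, some fixed choice of the signs attains it. □
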